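# Bounding the FDP when the discoveries are learned from the target-decoy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction bounds on the false discovery proportion (FDP) in target-decoy competition and in the knockoff filter restrict how the ranking of the hypotheses may use the target-decoy labels. Widely used pipelines instead train a classifier on those very labels. We give a finite-sample bound for the unmodified output of an arbitrary algorithm. With $m$ hypotheses, it reruns the algorithm about $\log_2m$ times, disguising ever fewer decoy wins as target wins. When all decoy wins are true nulls, its slack is that of a label-blind band plus $O(x\log m)$ false discoveries. Here $x$ is observed: roughly, disguising a fraction $1/x$ of the decoy wins changes $x$ discoveries. In the worst case no valid procedure improves on the order $x$, even if it knows the algorithm, and no fixed number of reruns attains that order. For sufficiently stable learners, training on the labels is asymptotically free.

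## 1 Introduction

When we test $m$ null hypotheses $H_1,\dots,H_m$, the false discovery proportion (FDP) is the fraction of true nulls among the reported discoveries. Its expectation is the false discovery rate (FDR) [2]. An analyst holding one list of discoveries would like to know how large its FDP can be.

In the competition approach, each hypothesis has a target score and a decoy (or knockoff) score. Its label is $L_i=1$ if the target wins and $L_i=-1$ if the decoy wins. The labels of the true nulls behave like independent coin flips, so the decoy wins near the top of the ranking estimate the number of false target wins there. This idea underlies target-decoy competition (TDC) [5], the knockoff filter [1] and Adaptive SeqStep [16].

Katsevich and Ramdas derived an upper prediction band on the FDP in this setting [14]. Ebadi, Luo, Freestone, Noble and Keich introduced the uniform and standardized bands, which are usually much tighter, and used them to bound the FDP in TDC's list [4]. Related work covers FDP control [19], closed testing [18], consistent envelopes [21], conformal selection [23] and competitions of unequal sizes [15].

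The bands of [4] need a *label-blind* ranking, one that is fixed before the true null labels are seen. In mass spectrometry the reported ranking rarely has this property. Post-processors such as Percolator [13] learn to separate targets from decoys, and the same decoys are then used to estimate the error. Nothing can be concluded in general from such a count, since a learner that memorizes the labels puts no decoy win in its list at all. Pipelines are therefore assessed empirically, by entrapment experiments on a modified input [24].

The existing remedies change either the analysis or the question:

- Interactive procedures reveal the labels under a prescribed protocol [14, 17, 22].
- RESET trains on some of the decoy wins, disguises the others as target wins, and uses only the disguised ones for error control [6].
- Luo, Fithian and Lei allow a general selection method, but estimate its FDR and do not give a prediction bound on its FDP [20].

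Our goal is to bound the FDP of the list that an arbitrary algorithm actually reported after seeing all the labels. We prove three things.

1. **Validity.** About $\log_2m$ reruns on partly disguised labels give a simultaneous finite-sample band, with no assumption on the algorithm (Theorem 1).
2. **Tightness.** The price of training is at most an observable instability index $x$, times a logarithm (Theorem 2). For stable learners the bound is asymptotically exact and has the same margin as for a label-blind list (Corollary 5).
3. **Optimality.** A price of order $x$ is unavoidable for any valid bound (Theorem 3). Using a fixed number of reruns, as a holdout method does, loses a power of $m$ (Theorem 4).

The difficulty with a single holdout is a tradeoff. Disguising many decoy wins gives a precise error estimate, but for a list that differs from the reported one. Disguising few gives nearly the right list, but a noisy estimate. We use all scales together: many decoy wins estimate the error of a rough list, and fewer and fewer estimate its successive, smaller and smaller, changes.

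The disguise is taken from RESET. Telescoping over scales is the idea of multilevel Monte Carlo [7], and it also appears in recursive PAC-Bayes bounds [25]. Our last step, paying for the disagreement between two lists, is interpolation [8], which has an analog in learning theory [12]. The main new tool is a product martingale, in the spirit of [14], that lets hypotheses enter and leave the list adaptively. It remains valid when false nulls are decoy wins, even though some decoy wins receive negative weights.

## 2 Upper prediction bands for trained rankings

Write $[m]=\{1,\dots,m\}$, with $m\ge2$, and let $N$ be the set of true nulls. Let $X$ denote everything the algorithm uses other than the labels: winning scores, features and random seeds. Let $\mathcal G$ be the $\sigma$-field generated by $X$, $N$ and the labels of the false nulls.

**Assumption 1.** Given $\mathcal G$, the true null labels are independent with $P(L_i=1)=B/(1+B)$, for a known $B\in(0,1]$.

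A single decoy gives $B=1$, and the max method with $d$ decoys gives $B=1/d$. For $S\subset[m]$, let $T(S)$ be the number of target wins in $S$, and let $V(S)$ be the number of those that are true nulls.

An *algorithm* maps $(X,L)$ to sets $S_1,\dots,S_K\subset[m]$. The discoveries in $S_k$ are its target wins. We consider two cases:

- (i) The algorithm returns a ranking, $K=m$, and $S_k$ consists of the top $k$ hypotheses.
- (ii) The algorithm returns one set, and $K=1$.

Fix $\eta_0\in(0,1]$, and put $J=\lceil\log_2m\rceil$ and $\eta_j=2^{-j}\eta_0$ for $0\le j\le J$. Draw iid uniform $(0,1)$ marks $\omega_i$, independently of everything else. The decoy wins *hidden at level $j$* are
$$\mathcal D_j=\{i:L_i=-1,\ \omega_i\le\eta_j\}.$$
Let $L^j$ be obtained from $L$ by setting the labels in $\mathcal D_j$ to $1$. Let $S^j_k$ be the output of the algorithm on $(X,L^j)$. This set is measurable with respect to $\mathcal F_j=\sigma(\mathcal G,L^0,\dots,L^j)$.

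**Lemma 1.** *(a) Given $\mathcal F_j$, the true nulls with $L^j_i=1$ are independently target wins, each with probability $B/(B+\eta_j)$.*

*(b) Given $\mathcal F_{j-1}$, the labels $L^j_i$ are independent. A true null with $L^{j-1}_i=1$ has $L^j_i=1$ with probability $(B+\eta_j)/(B+\eta_{j-1})$. A false null in $\mathcal D_{j-1}$ is in $\mathcal D_j$ with probability $\eta_j/\eta_{j-1}$.*

*Proof.* Given $\mathcal G$, the pairs $(L_i,\omega_i)$ are independent. The vector $(L^0_i,\dots,L^j_i)$ is a function of the $i$th pair, so conditioning on all these vectors preserves independence. A true null is a target win with probability $B/(1+B)$ and lies in $\mathcal D_j$ with probability $\eta_j/(1+B)$. A false null decoy win lies in $\mathcal D_j$ with probability $\eta_j$. Taking ratios gives the claims. ∎

### 2.1 The first run

By Lemma 1(a), the run at level 0 is a label-blind competition with odds $B_0=B/\eta_0$. Consider an infinite iid sequence of labels with these odds, and let $U_d$ be the number of target wins before its $d$th decoy win. This variable is negative binomial, with mean $B_0d$ and variance $B_0(1+B_0)d$.

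Split the error probability as $\gamma=\gamma_0+\gamma_1$, and choose constants $\xi_d$ as follows.

- In case (i), require $P(\exists d:U_d>\xi_d)\le\gamma_0$. Either band of [4] will do, with $\xi_d=\infty$ outside its range.
- In case (ii), let $\xi_d$ be the $1-\gamma_0$ quantile of $U_d$.

Define the nondecreasing margin
$$g(d)=\max_{0\le n\le d}(\xi_{n+1}-B_0n).$$
Let $D^0_k=|S^0_k\cap\mathcal D_0|$. Write $D^0_k=n_k+F_k$, where $n_k$ counts the true nulls and $F_k$ the false nulls. The next lemma is the standard negative binomial argument [4, 11].

**Lemma 2.** *With probability at least $1-\gamma_0$, we have $V(S^0_k)\le B_0n_k+g(D^0_k)$ for all $k$.*

*Proof.* It suffices to show that $V(S^0_k)\le\xi_{n_k+1}$ for all $k$. Condition on $\mathcal F_0$. Order the true nulls with $L^0_i=1$ so that each $S^0_k$ meets them in an initial segment, and extend their labels to an infinite iid sequence. Then $V(S^0_k)\le U_{n_k+1}$, which settles case (i).

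In case (ii), let $\nu$ be the length of the segment, so that $V(S^0_1)=\nu-n_1$. Let $d$ be the largest nonnegative integer with $\nu-d>\xi_{d+1}$. If there is none, the bound cannot fail. Otherwise failure implies $n_1\le d$, and hence $U_{d+1}\ge\nu-d>\xi_{d+1}$. This has probability at most $\gamma_0$. ∎

### 2.2 The changes between runs

Fix $k$ and drop it from the notation. Let $f_j(i)=1_{\{i\in S^j\}}$, and define
$$w_j(i)=B\sum_{l=1}^j\frac{f_l(i)-f_{l-1}(i)}{\eta_l},\qquad w_0(i)=0 .$$
Thus a hypothesis is charged $B/\eta_l$ when it enters the set at level $l$, and refunded that amount when it leaves at level $l$. The nonzero terms alternate in sign and increase in size. Therefore, if $l\le j$ is the last level at which $i$ entered or left,
$$|w_j(i)|\le B/\eta_l\le B/\eta_j .\tag{1}$$
If there is no such level, then $w_j(i)=0$.

The weight of a decoy win is frozen once the algorithm can see its label. For $i\in\mathcal D_0$, let $j(i)$ be the last level at which $i$ is hidden, and put $\hat w_r(i)=w_{r\wedge j(i)}(i)$.

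**Lemma 3.** *Let $r\in[J]$ and $|\kappa|\le\eta_r/2$, and define*
$$Z=\prod_{i\in N,\,L_i=1}\bigl(1+\kappa(f_r(i)-f_0(i))\bigr)\prod_{i\in\mathcal D_0}\bigl(1-\kappa\hat w_r(i)\bigr).$$
*If $\kappa\ge0$, then $E(Z\mid\mathcal F_0)\le(1+\kappa B_0)^{F}$. If no false null is a decoy win, then $E(Z\mid\mathcal F_0)=1$ for either sign of $\kappa$.*

*Proof.* By (1), every factor of $Z$ lies in $[1/2,3/2]$. For $0\le j\le r$ define the positive, $\mathcal F_j$-measurable variables
$$z_j(i)=\begin{cases}
1-\kappa w_{j(i)}(i), & i\in\mathcal D_0\setminus\mathcal D_j,\\[4pt]
\dfrac{B\bigl(1+\kappa(f_j(i)-f_0(i))\bigr)+\eta_j\bigl(1-\kappa w_j(i)\bigr)}{B+\eta_j}, & i\in N,\ L^j_i=1,\\[10pt]
1-\kappa w_j(i)+\kappa Bf_j(i)/\eta_j, & i\in\mathcal D_j\setminus N,\\[4pt]
1, & \text{otherwise.}
\end{cases}$$
Let $Z_j=\prod_iz_j(i)$. Then $Z_0=(1+\kappa B_0)^F$. We claim that $Z_j$ is a martingale.

For $j\ge1$ we have $\eta_j(w_j-w_{j-1})=B(f_j-f_{j-1})$. Hence the second and third expressions do not change when $(f_j,w_j)$ is replaced by $(f_{j-1},w_{j-1})$. In particular, $z_j(i)$ does not depend on what the algorithm does at level $j$. Given $\mathcal F_{j-1}$ it is a function of $L^j_i$ alone, so by Lemma 1(b) the factors are conditionally independent.

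It remains to compute their conditional means. Write $a=1+\kappa(f_{j-1}(i)-f_0(i))$ and $b=1-\kappa w_{j-1}(i)$. If the label of $i$ is first revealed at level $j$, then $z_j(i)=b$. For a true null with $L^{j-1}_i=1$, the conditional mean of $z_j(i)$ is therefore
$$\frac{Ba+\eta_jb}{B+\eta_{j-1}}+\frac{(\eta_{j-1}-\eta_j)b}{B+\eta_{j-1}}=z_{j-1}(i).$$
For a false null in $\mathcal D_{j-1}$, it is
$$b+\frac{\eta_j}{\eta_{j-1}}\cdot\frac{\kappa Bf_{j-1}(i)}{\eta_j}=z_{j-1}(i).$$
All other factors stay constant. This proves the claim.

Finally, condition on $\mathcal F_r$. By Lemma 1(a), the factors of $Z$ that belong to true nulls with $L^r_i=1$ are independent with means $z_r(i)$. A false null in $\mathcal D_r$ contributes $1-\kappa w_r(i)$, which is at most $z_r(i)$ when $\kappa\ge0$. Every other factor equals $z_r(i)$. So $E(Z\mid\mathcal F_r)\le Z_r$ when $\kappa\ge0$. If no false null is a decoy win, equality holds for either sign, and $F=0$. ∎

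Put $\ell=\log(KJ/\gamma_1)$. For $r\in[J]$ define the observable quantities
$$\hat\Delta_r=\sum_{i\in\mathcal D_0}\hat w_r(i),\qquad
\sigma_r^2=T(S^r\triangle S^0)+\sum_{i\in\mathcal D_0}\hat w_r(i)^2,\qquad
b_r=\frac{\eta_r\sigma_r^2}{2}+\frac{2\ell}{\eta_r}.$$
Set $\hat\Delta_0=b_0=0$.

**Corollary 4.** *With probability at least $1-\gamma_1$, for all $k$ and $r$,*
$$V(S^r)-V(S^0)\le B_0F+\hat\Delta_r+b_r .\tag{2}$$
*If no false null is a decoy win, then with probability at least $1-\gamma_1$, for all $k$ and $r$,*
$$V(S^r)-V(S^0)\ge\hat\Delta_r-b_r .\tag{3}$$

*Proof.* Both claims are trivial for $r=0$. For $r\ge1$, the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives
$$\log Z\ge\kappa\bigl(V(S^r)-V(S^0)-\hat\Delta_r\bigr)-\kappa^2\sigma_r^2 .$$
Take $\kappa=\eta_r/2$. By Lemma 3, $E(Ze^{-\kappa B_0F})\le1$. Markov's inequality then gives $\log Z\le\kappa B_0F+\ell$ except with probability $e^{-\ell}$, and this implies (2). Taking $\kappa=-\eta_r/2$ gives (3) in the same way. Now sum over the $KJ$ pairs $(k,r)$. ∎

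### 2.3 Interpolating to the reported list

For each $k$ define
$$c_k=\min_{0\le r\le J}\bigl\{\hat\Delta_r+b_r+T(S_k\setminus S^r_k)\bigr\},\qquad
\bar V_k=B_0D^0_k+g(D^0_k)+c_k ,\tag{4}$$
where $\hat\Delta_r$ and $b_r$ are computed for that $k$.

**Theorem 1.** *Under Assumption 1, for every algorithm,*
$$P\bigl(\exists k:V(S_k)>\bar V_k\bigr)\le\gamma .$$

*Proof.* With probability at least $1-\gamma$, the conclusion of Lemma 2 and inequality (2) both hold. Adding them and using $n_k+F_k=D^0_k$ gives
$$V(S^r_k)\le B_0D^0_k+g(D^0_k)+\hat\Delta_r+b_r$$
for all $k$ and $r$. Moreover, $V(S_k)\le V(S^r_k)+T(S_k\setminus S^r_k)$ always holds. ∎

Thus $\bar Q_k=\bigl(\bar V_k/(T(S_k)\vee1)\bigr)\wedge1$ is an upper prediction band for the FDP along the trained ranking. Evaluating it at TDC's cutoff bounds the FDP of TDC's list. Choosing any $k$ with $\bar Q_k\le\alpha$ controls the FDP at level $\alpha$. If the ranking is label-blind and $\eta_0=1$, then $c_k=0$, and we recover the band of [4] at level $\gamma_0$, with its margin made monotone.

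**Remark 1.** The theorem also holds if Assumption 1 is weakened to $P(L_i=1)\le B/(1+B)$. Such a label is a mixture of a label with odds exactly $B$ and a sure decoy win. Add the mixture indicators to $\mathcal G$ and regard the sure decoy wins as false nulls. This does not change $V$.

**Remark 2.** The reruns need not use the same program. The proof only requires that $S^j_k$ be $\mathcal F_j$-measurable and that the sets $S^0_k$ be nested. For example, a rerun that applies TDC may divide its visible decoy counts by $1-\eta_j$. The final sets enter only through a deterministic inequality, so they may even be chosen post hoc.

## 3 The price of training

We call $\bar V_k-V(S_k)$ the *slack* of the bound. Decoy wins by false nulls make competition-based bounds conservative even for label-blind rankings. To isolate the effect of training, we study the slack under the following condition, which holds in the spectrum identification model of [19].

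**Assumption 2.** No false null is a decoy win.

**Remark 3.** Suppose instead that all labels are independent given $(X,N)$, and that the false nulls have odds at least $B$. Each false null label is then a mixture of a label with odds $B$ and a sure target win. Let $N^*\supset N$ collect all hypotheses whose label has odds $B$. The data have the same law as if $N^*$ were the set of true nulls, so every valid bound must also cover the count defined by $N^*$. The results of this section hold for that count.

The slack splits into two parts:
$$\bar V_k-V(S_k)=\bigl[B_0D^0_k+g(D^0_k)-V(S^0_k)\bigr]+P_k,\qquad P_k=c_k-V(S_k)+V(S^0_k).\tag{5}$$
The bracket is the slack of a label-blind band with odds $B_0$, applied to the first run. We call $P_k$ the *price of training*.

**Definition 1.** For a given $k$, let $e_j=T(S^j_k\triangle S_k)$ be the number of discoveries on which run $j$ disagrees with the reported list. The *instability index* $x_k$ is the smallest $x\ge1$ such that
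$$e_j\le x+\eta_jx^2\qquad\text{for }0\le j\le J .$$

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-3\gamma_1$, for all $k$,*
$$0\le P_k\le\min_{r\in[J]}\Bigl\{14\,\eta_r\sum_{j=0}^r\frac{e_j}{\eta_j}+\frac{8\ell}{\eta_r}\Bigr\}\tag{6}$$
*and*
$$P_k\le x_k\,(16\ell+14\log_2x_k+56).\tag{7}$$

*Proof.* Here $F_k=0$. Inequality (2), together with $V(S_k)\le V(S^r_k)+T(S_k\setminus S^r_k)$, gives $P_k\ge0$. Inequality (3), together with $V(S^r_k)-V(S_k)\le T(S^r_k\setminus S_k)$, gives
$$P_k\le2b_r+e_r=\eta_r\sigma_r^2+4\ell/\eta_r+e_r\qquad(r\ge1).\tag{8}$$
The term $r=0$ in (4) similarly gives $P_k\le e_0$. It remains to bound $\sigma_r^2$.

We first compare the weights of the hidden decoy wins with those of the target wins. Fix $k$ and $j\in[J]$, and let $\phi_i=(\eta_jw_j(i)/B)^2$. This is $\mathcal F_j$-measurable and lies in $[0,1]$ by (1). By Lemma 1(a),
$$\prod_{i\in\mathcal D_j}(1+B\phi_i/2)\prod_{i\in N,\,L_i=1}(1-\eta_j\phi_i/2)$$
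has mean 1. For $0\le y\le1/2$ we have $\log(1+y)\ge3y/4$ and $\log(1-y)\ge-3y/2$. Markov's inequality and a union bound therefore show that, with probability at least $1-\gamma_1$, for all $k$ and $j$,
$$\sum_{i\in\mathcal D_j}w_j(i)^2\le\frac{2\eta_j}{B}\sum_{i:L_i=1}w_j(i)^2+\frac{3\ell}{\eta_j^2}.\tag{9}$$

By (1), $w_j(i)^2\le B^2\sum_{l=1}^j|f_l(i)-f_{l-1}(i)|/\eta_l^2$. Since $\sum_{j\ge l}\eta_j\le2\eta_l$, it follows that
$$\sum_{j=1}^r\eta_j\sum_{i:L_i=1}w_j(i)^2\le2B^2\sum_{l=1}^r\frac{T(S^l_k\triangle S^{l-1}_k)}{\eta_l}\le2B^2\sum_{l=1}^r\frac{e_l+e_{l-1}}{\eta_l}\le6B^2E_r,$$
where $E_r=\sum_{j=0}^re_j/\eta_j$.

Every nonzero $\hat w_r(i)$ equals $w_j(i)$ for some $j\in[r]$ with $i\in\mathcal D_j$. Summing (9) over $j\in[r]$ thus gives
$$\sum_{i\in\mathcal D_0}\hat w_r(i)^2\le12E_r+4\ell/\eta_r^2 .$$
Also $T(S^r_k\triangle S^0_k)\le e_0+e_r\le E_r$ and $e_r\le\eta_rE_r$. Substituting these bounds in (8) proves (6).

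For (7), write $x=x_k$ and let $r$ be the first level with $\eta_r\le1/x$. Such a level exists because $x\le m$. If $r=0$, then $P_k\le e_0\le2x$. Otherwise $\eta_r>1/(2x)$ and $r\le1+\log_2x$. In that case
$$\eta_rE_r\le2x+(r+1)\eta_rx^2\le(\log_2x+4)x,$$
and (7) follows from (6). ∎

**Corollary 5.** *Consider a sequence of problems in case (ii) that satisfy Assumptions 1 and 2. Let $B$ and $\gamma<1/2$ be fixed, and let $\gamma_1\to0$ and $\eta_0\to1$. Write $V=V(S_1)$, and suppose that $x_1\log(m/\gamma_1)/\sqrt V\to0$ in probability. Then*
$$\frac{\bar V_1-V}{\sqrt{(1+B)V}}\ \Longrightarrow\ \mathcal N(z,1),$$
*where $z$ is the $1-\gamma$ standard normal quantile. In particular, $P(V>\bar V_1)\to\gamma$.*

*Proof.* The hypothesis implies that $V\to\infty$ in probability. It also gives $|V(S^0_1)-V|\le e_0\le2x_1^2=o_P(V)$. By Theorem 2, $P_1=o_P(\sqrt V)$.

Let $\nu$ be the number of true nulls in $S^0_1$ with $L^0_i=1$. Then $\nu\ge V(S^0_1)\to\infty$. Given $\mathcal F_0$, the count $D^0_1$ is binomial with parameters $\nu$ and $1/(1+B_0)$, and $V(S^0_1)=\nu-D^0_1$. Hence
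$$\frac{B_0D^0_1-V(S^0_1)}{\sqrt{B\nu}}\Longrightarrow\mathcal N(0,1),\qquad\frac{D^0_1}{\nu}\to\frac1{1+B},\qquad\frac V\nu\to\frac B{1+B},$$
where the last two limits are in probability.

The central limit theorem for $U_d$ gives $\xi_{d+1}-B_0d=(z+o(1))\sqrt{B(1+B)d}$ as $d\to\infty$ along the sequence. Since $z>0$, the running maximum $g(d)$ has the same asymptotics. So $g(D^0_1)/\sqrt{B\nu}\to z$ in probability. Substituting in (5) completes the proof. ∎

This is the same limit that the negative binomial bound has for a set chosen before any label is seen.

## 4 Comparative analysis

### 4.1 Two families of learners

Suppose the algorithm ranks the hypotheses by decreasing scores $s_i$, and let $s_{(k)}$ be the $k$th largest score. Fix a constant $M$. Call $k$ *regular* if
$$\#\{i:|s_i-s_{(k)}|\le t\}\le M(mt+\log m)\qquad\text{for all }t>0 .$$
This condition says that the scores do not pile up at the cutoff, and it can be checked on the data.

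**Lemma 6.** *For any data, the following hold for all regular $k$, with probability tending to 1 over the marks.*

*(a) Let $s_i=\langle\hat\beta,v_i\rangle$, where the features $v_i$ lie in the unit ball of a Hilbert space and $\hat\beta$ minimizes*
$$\frac1m\sum_i\varphi(L_i\langle\beta,v_i\rangle)+\frac\mu2\|\beta\|^2 .$$
*Here $\varphi$ is convex and 1-Lipschitz, and $\mu>0$ is fixed. Then $x_k=O(\sqrt m)$.*

*(b) Let $s_i=-\sum_lh_{il}1_{\{L_l=-1\}}$, where the $h_{il}$ depend only on $X$. Suppose that $\sum_lh_{il}^2\le p/m$ and $|h_{il}|\le p/m$ for all $i,l$ and some $p\ge1$. Take $\eta_0=1-1/\log m$. Then*
$$x_k=O\bigl((pm)^{1/3}\log m+p\log^2m\bigr).$$

*Proof.* If all scores change by at most $t$, then so does $s_{(k)}$. Any hypothesis that enters or leaves the top $k$ then has $|s_i-s_{(k)}|\le2t$. So at most $M(2mt+\log m)$ hypotheses do so.

(a) We use the usual stability argument [3]. Changing $n$ labels adds a $(2n/m)$-Lipschitz function to the objective. Both objectives are $\mu$-strongly convex, so their minimizers satisfy
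$$\mu\|\hat\beta'-\hat\beta\|^2\le(2n/m)\|\hat\beta'-\hat\beta\|.$$
We may therefore take $t=2|\mathcal D_j|/(\mu m)$. By Chernoff's bound, $|\mathcal D_j|\le\frac32(\eta_jm+2\log m)$ except with probability $m^{-2}$. Hence $e_j=O(\eta_jm+\log m)$ for all $j$.

(b) Dividing the scores of run $j$ by $1-\eta_j$ does not change its ranking. The rescaled score differs from $s_i$ by
$$\frac1{1-\eta_j}\sum_{l:L_l=-1}h_{il}\bigl(1_{\{\omega_l\le\eta_j\}}-\eta_j\bigr).$$
The sum has independent centered terms, each bounded by $p/m$, and its variance is at most $\eta_jp/m$. By Bernstein's inequality and a union bound over $i$ and $j$, we may take
$$t=\log m\,\Bigl(\sqrt{6\eta_jp\log m/m}+2p\log m/m\Bigr).$$
Thus $e_j\le A\sqrt{\eta_j}+A'$, with $A=O(\sqrt{pm}\log^{3/2}m)$ and $A'=O(p\log^2m)$. Since $x/2+\eta x^2\ge\sqrt{\eta x^3}$, the index is at most $\max\{1,A^{2/3},2A'\}$. ∎

Part (a) covers regularized support vector machines and logistic regression in any dimension. Part (b) covers least squares and ridge regression with leverages at most $p/m$, and averages over $m/p$ nearest neighbors.

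Take $\gamma_1=1/m$, and suppose that Assumptions 1 and 2 hold and that the number of false discoveries is of order $m$. The label-blind margin is then at least of order $\sqrt m$. In (a), the price is $O(\sqrt m\log m)$. In (b), it is $o(\sqrt m)$ whenever $p\le m^{1/2-\epsilon}$. This holds at all regular cutoffs at once, so it applies at TDC's cutoff whenever that cutoff is regular. Corollary 5 applies to the top $k$ set for a prespecified regular $k$.

For comparison, a single holdout of a fraction $\eta$ corresponds to the term $r=0$ in (4). Its slack is of order $\sqrt{m/\eta}$ plus the disagreement. With the estimates above, and ignoring logarithms, the best $\eta$ gives $m^{2/3}$ in (a) and $p^{1/4}\sqrt m$ in (b).

### 4.2 Comparison with any valid bound

A method that knows the algorithm might be expected to avoid the price in Theorem 2. The next result shows that it cannot in general, even with unlimited computation. From here on, $B=1$ and we are in case (ii).

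Let $X$ be a list of candidate sets $A_1,\dots,A_n\subset[m]$, for example subsets suggested by domain knowledge. Call a candidate *clean* if it contains no decoy win. Consider the algorithm that reports the first clean candidate, or nothing if there is none.

**Theorem 3.** *Let $x$ be a positive integer with $x^2\le m$, and suppose that $a=(\gamma+e^{-x/18})^{1/2}\le1/2$. There is a distribution satisfying Assumptions 1 and 2 with the following two properties.*

*(a) Hiding a fraction $\eta$ of the decoy wins changes at most $2x$ discoveries, and at most $2\min\{x,\eta x^2\}$ in expectation.*

*(b) Let $\bar V$ be any possibly randomized function of $(X,L)$ that is a valid $1-\gamma$ bound for this algorithm under Assumption 1. Then*
$$P\bigl(V=0\text{ and }\bar V\ge x/6\bigr)\ge1-2a .$$

*Proof.* Let $n=\lceil a(4/3)^x\rceil$, and let the candidates be iid uniform subsets of size $x$. We define two distributions. In both, false nulls are target wins and true null labels are independent fair coins.

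- Under $\mathbb P_1$, each hypothesis is a true null with probability $1/2$, independently of the others and of $X$.
- Under $\mathbb P_0$, an index $G$ is drawn uniformly from $[n]$, and the members of $A_G$ are false nulls. The other hypotheses are as under $\mathbb P_1$.

We show that $\mathbb P_0$ has the stated properties.

Under $\mathbb P_1$, the labels are iid with $P(L_i=1)=3/4$. Given $(X,L)$, each target win is independently a true null with probability $1/3$. So $V$ is binomial $(x,1/3)$ whenever the list is nonempty. Validity and Hoeffding's inequality give
$$\mathbb P_1(\text{the list is nonempty},\ \bar V<x/6)\le\gamma+e^{-x/18}=a^2 .$$

Given $X$ and $G=h$, the law of $L$ under $\mathbb P_0$ is its law under $\mathbb P_1$ conditioned on $A_h$ being clean. That event has probability $(3/4)^x$. Let $\mathcal E$ be the event that $G$ is the first clean index. Summing over $h$,
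$$\mathbb P_0(\mathcal E,\ \bar V<x/6)=\frac{(4/3)^x}{n}\,\mathbb P_1(\text{the list is nonempty},\ \bar V<x/6)\le a .$$

Let $O$ be the size of the overlap of two independent candidates. Sampling with replacement increases expectations of convex functions of a sum [9, Theorem 4]. Hence
$$E(4/3)^O\le(1+x/(3m))^x\le e^{1/3}<1.4 .$$
A union bound over the candidates before $A_G$ now gives
$$\mathbb P_0(\mathcal E^c)\le\frac{n-1}2\,E(3/4)^{x-O}\le0.7a .$$
On $\mathcal E$ we have $V=0$, which proves (b).

For (a), note that both lists have at most $x$ members. They can differ only if some candidate before $A_G$ contains a decoy win and has all its decoy wins hidden. The probability of this is at most
$$\frac{n-1}2\,E\Bigl[\Bigl(\frac{3+\eta}4\Bigr)^{x-O}-\Bigl(\frac34\Bigr)^{x-O}\Bigr]\le0.7a\,(e^{\eta x/3}-1).$$
When $\eta x\le1$, this is at most $\eta x$. ∎

In this example the instability index is at most $2x$, so (7) is optimal up to its logarithmic factor. The conclusion does not depend on the particular form of Definition 1. Let $e^*(\eta)$ be any nonnegative, nondecreasing, concave function with $e^*(1/x)=2x$. The expected disagreement in Theorem 3 lies below $e^*$. Conversely, disagreements that lie below $e^*$ have index at most $2x$.

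### 4.3 Comparison with a fixed number of reruns

An *$R$-run bound* fixes $R$ fractions in $(0,1]$, which may depend on $m$. For each fraction $\eta$, it reruns the algorithm once, with each decoy win hidden independently with probability $\eta$. The hidden sets may be nested or independent across runs. The bound is a possibly randomized function of $L$, the hidden sets and the $R+1$ outputs. It is *valid* if it has coverage $1-\gamma$ for every algorithm under Assumption 1.

**Theorem 4.** *Fix $R\ge1$ and $\delta\in(0,1)$, and take any sequence of valid $R$-run bounds $\bar V$. There are algorithms, and distributions satisfying Assumptions 1 and 2, whose instability index is at most $\sqrt{2m}$ with probability tending to 1, and for which*
$$\liminf_{m\to\infty}P\Bigl(\bar V-V\ge\frac{\delta}{16R}\,m^{\frac12+\frac1{4R+2}}\Bigr)\ge1-\gamma-\delta .$$

On these instances the bound (4), with $\eta_0=1$ and $\gamma_1=1/m$, has slack $O_P(\sqrt m\log m)$. A single holdout must have slack of order at least $m^{2/3}$, however it is analyzed.

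*Proof.* Put $\rho=m^{1/(2R+1)}$, $y=\sqrt{\rho m}=\rho^{-R}m$ and $c=\delta/R$. One of the $R+1$ intervals $(\rho^{-l-1},\rho^{-l}]$, $0\le l\le R$, contains none of the $R$ fractions. Let $\theta$ be its right endpoint. Each run is then either *coarse* ($\eta>\theta$) or *fine* ($\eta\le\theta/\rho$). Put
$$q=\theta/2,\qquad\varepsilon=cy/(\theta m).$$
Since $\theta m\ge y$, we have $\varepsilon\le c<1$. Note also that $y/\sqrt m\to\infty$.

For a label vector $L'$, let $\pi_{L'}$ be the law of a random set that contains each $i$ independently, with probability $q$ if $L'_i=1$ and $q(1-\varepsilon)$ otherwise. By correlated sampling [10], there is a random function $\Gamma$ such that $\Gamma(L')\sim\pi_{L'}$ for every $L'$, and
$$P\bigl(\Gamma(L')\ne\Gamma(L'')\bigr)\le2\,\mathrm{TV}(\pi_{L'},\pi_{L''})$$
for all $L',L''$. To construct it, draw iid uniform pairs $(C_n,u_n)$ from $2^{[m]}\times[0,1]$, and let $\Gamma(L')$ be the first $C_n$ with $u_n<\pi_{L'}(C_n)$.

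We compare two problems. In both, false nulls are target wins and true null labels are independent fair coins. In both, the algorithm returns the empty set if its input has fewer than $(1-\theta/2)m/4$ decoy wins.

- **Problem 1.** Each hypothesis is independently a true null with probability $1/2$, and $X=\Gamma$ is an independent seed. On any other input $L'$, the algorithm returns $\Gamma(L')$. Write $Y=\Gamma(L)$. The pairs $(L_i,1_{\{i\in Y\}})$ are iid. Let $p_b=P(L_i=-1\mid1_{\{i\in Y\}}=b)$. Because $q\le1/2$, both $p_0$ and $p_1$ are at most $1/2$.
- **Problem 0.** The set $X=Y$ is drawn first, with the same marginal law as in Problem 1. Given $Y$, hypothesis $i$ is independently a true null with probability $2p_b$, where $b=1_{\{i\in Y\}}$. On any other input, the algorithm returns $Y$.

Both problems satisfy Assumptions 1 and 2. The joint law of $L$, the hidden sets and $Y$ is the same in both.

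The number of visible decoy wins in a run is binomial $(m,(1-\eta)/4)$, and $\theta m/\sqrt m\to\infty$. So, with probability tending to 1, the coarse runs fall below the threshold, while the fine runs and the original run do not.

Consider a fine run of Problem 1, with input $L'$ and hidden set $\mathcal D$. Each hidden decoy win contributes at most $(q\varepsilon)^2/(q(1-q))\le2q\varepsilon^2$ to $\mathrm{KL}(\pi_L\,\|\,\pi_{L'})$. By the inequalities of Pinsker and Jensen,
$$P\bigl(\Gamma(L')\ne Y\bigr)\le2\varepsilon\sqrt{q\,E|\mathcal D|}\le2\varepsilon\sqrt{\theta^2m/(8\rho)}\le c .$$
So in both problems, the coarse runs return the empty set and all other runs return $Y$. The exceptional probability is $o(1)$ in Problem 0 and at most $\delta+o(1)$ in Problem 1. The two laws of $\bar V$ are therefore within $\delta+o(1)$ in total variation.

In Problem 1, $V(Y)$ is binomial $(m,q/4)$, with mean $\theta m/8$. Validity forces $\bar V\ge\theta m/8-cy/32$ with probability at least $1-\gamma-o(1)$. The same inequality then holds in Problem 0 with probability at least $1-\gamma-\delta-o(1)$.

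In Problem 0, $V(Y)$ is binomial $(m,q(1-\varepsilon)/4)$, with mean $\theta m/8-cy/8$. It exceeds this mean by more than $cy/32$ with probability $o(1)$. Hence $\bar V-V\ge cy/16$ with probability at least $1-\gamma-\delta-o(1)$.

It remains to bound the index in Problem 0, using the nested hidden sets of Section 2. With probability tending to 1, every level with $\eta_j\le\theta/4$ has $e_j=0$, and every other level has $e_j\le T(Y)\le\theta m/2\le2\eta_jm$. The index is then at most $\sqrt{2m}$. ∎

## 5 Discussion

Prediction bands on the FDP do not require a label-blind ranking. Any algorithm may see all the labels and report its list unchanged. The bound (4) needs $\lceil\log_2m\rceil+1$ further runs, which can be made in parallel, and $O(m\log m)$ additional operations per list. Stability is never assumed, and it affects only the size of the bound.

The results have several limits. Assumption 1 must hold conditionally on all the features the learner uses, so the method does not repair poorly constructed decoys or dependent true null labels. The lower bounds are worst-case statements, and a logarithmic factor separates Theorem 3 from Theorem 2. Theorem 4 concerns reruns at fractions fixed in advance.

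Finally, we report no experiments and have not optimized the constants. For short lists the term $2\ell/\eta_r$ can dominate, in which case the minimum in (4) falls back on a single holdout. How large a list must be for the additional levels to help in practice remains to be studied.
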